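# Memory arithmetic and the limit cycles of rock-scissors-paper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who respond to their last $m$ opponents act on old information, and the population cycles if their update rate $\epsilon$ is too high. We study Burridge's delay equation for this process in zero sum rock-scissors-paper, for large $m$ with $\epsilon m^2$ bounded and ties broken by fair lot. For all positive payoffs we find the critical value of $\epsilon m^2$, prove that the Hopf bifurcation is supercritical, and locate every periodic orbit. Every solution tends to the fixed point or to one of these orbits. The critical value depends on the arithmetic of $m$. In the symmetric game it has three different limits, according to $m$ modulo 3, and the published value $32\pi/27$ is only one of them. For symmetric and nearly symmetric payoffs, the fixed point attracts every solution up to the critical value, and a unique limit cycle attracts almost every solution beyond it.

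## I. Introduction

"It's a poor sort of memory that only works backwards" [1], but it is the sort that game players have. A long record of past encounters reduces sampling error at the price of delay. Burridge, Gao and Mao showed that this delay can destabilize competition for resources [2] and the hawk-dove game [3]. In rock-scissors-paper, where mutation was already known to create limit cycles [4, 5], Burridge [6] found that memory creates them too. He derived a delay equation for agents who recall $m$ interactions and move toward the best response at rate $\epsilon$. A formal linear analysis of the symmetric game gave the critical rate and period
$$\epsilon_c\sim\frac{32\pi}{27m^2},\qquad T\sim\tfrac34\sqrt{3\pi m^3}.\tag{1}$$
The stability of the cycles, and the effect of unequal payoffs, were examined numerically. We know of no sharper result for this equation.

Several neighbouring models have been treated rigorously. Without its delay, the equation is the sampling best response dynamics of Oyama, Sandholm and Tercieux [7]. Osawa [8] adds logit noise to that model and describes its equilibria by a Gaussian-Gumbel limit on the scale $m^{-1/2}$, which is also the scale used here. Without sampling error, discrete time best responses produce periodic orbits, studied by Bednarik and Hofbauer [9] and classified by Gaivão and Peixe [10]. These models do not combine sampling with delay.

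In this paper we analyse the full nonlinear equation of [6], for arbitrary positive payoffs, when $m$ is large and $\epsilon m^2$ is bounded. We reduce its long time behaviour to one explicit function of one variable. This function gives the threshold and the size and period of every cycle. We prove that the bifurcation is always supercritical, and that the cycle is unique for symmetric and nearly symmetric payoffs. We also correct (1). Remembered counts are integers, and this produces a damping term which survives as $m\to\infty$. In the symmetric game it raises the threshold by about 41% when $m\equiv1\pmod 3$.

We borrow the following ideas. The expected maximum payoff is a potential for noisy best responses [11]. In zero sum games the maximum payoff serves as a Lyapunov function [12] and as a Hamiltonian [13]. The reduction of a short delay to an ordinary differential equation goes back to Ryabov and Driver (see Chicone [14]), and we prove the uniform version that we need. Cycles of nearly Hamiltonian systems are found by the Pontryagin-Melnikov method [15]. Ghosh [16] has recently used such perturbations to construct best response cycles in concave games.

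## II. Model Definition

We number rock, scissors and paper $1,2,3$, read indices modulo 3, and write $e_i$ for the unit vectors. The payoff matrix and Nash equilibrium are
$$A=\begin{pmatrix}0&\alpha&-\gamma\\-\alpha&0&\beta\\\gamma&-\beta&0\end{pmatrix},\qquad x=(\beta,\gamma,\alpha),$$
where $\alpha,\beta,\gamma>0$ are scaled to have sum 1. On the plane $\Pi=\{v:\sum v_i=0\}$ we have $(Av)_i-(Av)_{i+1}=-v_{i+2}$. So $i$ is the unique best response to a vector $N$ of $m$ remembered moves exactly when $N-mx$ lies in the sector
$$C_i=\{v\in\Pi: v_{i+1}>0,\ v_{i+2}<0\}.$$

Let $b(N)$ be the uniform distribution on the best responses to $N$. Put $Q_m(p)=\mathbb E\,b(N)$, where $N$ is multinomial with parameters $m$ and $p$. The strategy weights $p(t)$ obey
$$\dot p=\epsilon\,[Q_m(\bar p)-p],\qquad \bar p=\frac1m\sum_{k=1}^m p^{(k)},\qquad p^{(k)}(t)=\int_0^\infty\frac{u^{k-1}e^{-u}}{(k-1)!}\,p(t-u)\,du .\tag{2}$$
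If no $mx_i$ is an integer then ties cannot occur, and (2) is exactly the delay equation of [6]. Otherwise our fair lot replaces the convention of [6], in which a tied agent does not update.

The initial history may be any continuous path in the simplex, and stability refers to uniformly small changes of this history. Since $\dot p^{(k)}=p^{(k-1)}-p^{(k)}$, with $p^{(0)}=p$, the variables $(p^{(0)},\dots,p^{(m)})$ form a finite system of ordinary differential equations. "Almost every" refers to Lebesgue measure on their initial values.

We write
$$\kappa=\epsilon m^2,\qquad\delta=m^{-1/2}.$$
The arithmetic of $m$ enters through a number $\chi_m$. We set $\chi_m=\frac12$ if some $mx_i$ is an integer. Otherwise the fractional parts of the $mx_i$ have sum 1 or 2, and we set $\chi_m=1$ or $\chi_m=0$ respectively.

## III. Results

### A. General payoffs

Give $\Pi$ the area element $d\xi_1d\xi_2$ and the inner product $\langle u,v\rangle=\sum u_iv_i/x_i$. The limiting sampling error $Z$ has density
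$$\varphi(\xi)=\frac{e^{-|\xi|^2/2}}{2\pi\sqrt{x_1x_2x_3}} .$$
Let $G(v)=\max_i(Av)_i$, and let $H(\xi)=\mathbb E\,G(\xi+Z)-\text{const}$, normalized to have minimum zero. We will see that $H$ is strictly convex with compact sublevel sets $\Omega_h=\{H\le h\}$. Its minimizer $\xi_*$ is the solution of $\mathbb P(\xi_*+Z\in C_i)=x_i$, $i=1,2,3$.

The sectors are separated by rays with directions $d_j=e_{j-1}-e_{j+1}$. Define
$$w_j(\xi)=\int_0^\infty\varphi(\xi-sd_j)\,ds,\qquad D=w_1w_2+w_2w_3+w_3w_1,$$
$$K_\chi(h)=\frac{\int_{\Omega_h}(2+\chi\varphi)}{\int_{\Omega_h}D},\qquad K_\chi(0)=\frac{2+\chi\varphi(\xi_*)}{D(\xi_*)} .\tag{3}$$

**Theorem.** *Fix the payoffs and any $\bar\kappa>K_1(0)$. For all sufficiently large $m$, equation (2) has the following properties in the range $0<\kappa\le\bar\kappa$.*

*(a) There is exactly one fixed point. It is asymptotically stable for $\kappa\le\kappa_c$ and unstable for $\kappa>\kappa_c$, where*
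$$\kappa_c=\frac{2+\chi_m\varphi(\xi_*)}{D(\xi_*)}+o(1).$$

*(b) Every solution tends to the fixed point or to a periodic orbit. For $\kappa>\kappa_c$, almost every solution tends to a periodic orbit. All periodic orbits belong to one branch, which leaves the fixed point at $\kappa_c$ and is indexed by $h$ in a bounded interval $(0,\bar h]$. Uniformly in $h$, the orbit with index $h$ lies within $o(\delta)$ of the curve $x+\delta\,\partial\Omega_h$, and its parameter and period are*
$$\kappa=K_{\chi_m}(h)+o(1),\qquad \frac{T}{m^{3/2}}=\frac1{K_{\chi_m}(h)}\frac{d|\Omega_h|}{dh}+o(1).$$

*(c) The bifurcation is supercritical. On an interval $0<h\le h_0$, independent of $m$, the orbits are asymptotically stable and $\kappa$ increases strictly along the branch.*

*(d) Suppose that the payoffs lie in a certain open neighbourhood of $\alpha=\beta=\gamma$, which does not depend on $\bar\kappa$ or $m$. For $\kappa\le\kappa_c$ the fixed point attracts every solution. For $\kappa>\kappa_c$ there is exactly one periodic orbit, which is asymptotically stable and attracts almost every solution. For arbitrary payoffs, this last statement holds once $\kappa$ exceeds a constant depending only on the payoffs.*

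### B. The symmetric game

When $\alpha=\beta=\gamma$ we have $\xi_*=0$, $\varphi(0)=3\sqrt3/(2\pi)$, $w_j(0)=3/(4\sqrt\pi)$ and $D(0)=27/(16\pi)$. Since $D$ is the Hessian determinant of $H$ (Section IV A), $d|\Omega_h|/dh\to2\pi/\sqrt{D(0)}$ as $h\to0$. The threshold and the period at onset are therefore
$$\epsilon_cm^2=\frac{32\pi}{27}+\frac{8\sqrt3}{9}\chi_m+o(1),\qquad T\sim\frac{\frac34\sqrt{3\pi m^3}}{1+3\sqrt3\,\chi_m/(4\pi)} .$$

| $m \bmod 3$ | $\chi_m$ | limit of $\epsilon_cm^2$ | limit of $T/m^{3/2}$ |
|---|---|---|---|
| 0 | 1/2 | 4.493 | 1.908 |
| 1 | 1 | 5.263 | 1.629 |
| 2 | 0 | 3.723 | 2.302 |

Thus (1) holds for $m\equiv2$ and fails for $m\equiv1$, although neither case involves ties. The derivation of (1) keeps only the part of the Jacobian of $Q_m$ of order $\sqrt m$. That part is a pure rotation, and the discarded trace competes with the damping term $-p$.

The amplitude plots in [6] use $m=20$ and $m=80$, both congruent to 2. That paper also reports sustained oscillations at $m=100$, $\kappa=5$. This is slightly below our limiting threshold, where decay would be slow. We have not repeated that computation.

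## IV. Theory

### A. The response to a finite sample

Let $P_i(\xi)=\mathbb P(\xi+Z\in C_i)$ and $F=P-x$. Because $x^TA=0$, the derivative of $H$ along $u\in\Pi$ is $P^TAu=F^TAu=F_1u_2-F_2u_1$. Hence $F$ is the Hamiltonian vector field of $H$. Differentiating the integral over a sector gives $dP_i=w_{i+1}d\xi_{i+1}-w_{i+2}d\xi_{i+2}$. In the coordinates $(\xi_1,\xi_2)$ it follows that
$$H''(u,u)=\sum_jw_ju_j^2,\qquad\det H''=D,\qquad (H'')^{-1}=\frac1D\sum_jw_j\,d_j\otimes d_j .\tag{4}$$
So $H$ is strictly convex. Also $G(v)\ge c|v|$ on $\Pi$ for some $c>0$, because $x^TAv=0$ and $A$ is injective on $\Pi$. Therefore $H$ grows linearly, and $\xi_*$ is the only zero of $F$.

Let $N'$ be multinomial with parameters $m-1$ and $p$. For any function $f$ and any $u\in\Pi$, differentiating the multinomial probabilities gives
$$\partial_u\,\mathbb Ef(N)=m\sum_ju_j\,\mathbb Ef(N'+e_j).\tag{5}$$

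**Lemma 1.** *Let $F_m(\xi)=Q_m(x+\delta\xi)-x$. Then $F_m\to F$ and $\delta^{-1}\operatorname{div}F_m+\chi_m\varphi\to0$, with all derivatives, uniformly on compact sets.*

*Proof.* Suppose first that no $mx_i$ is an integer, and put $k_i=\lfloor mx_i\rfloor$. Then $b_i(N)$ is the indicator of $\{N_{i+1}>k_{i+1},\ N_{i+2}\le k_{i+2}\}$. By (5) and $\sum b_i=1$,
$$\operatorname{div}Q_m=m\,\mathbb E\Big[\sum_{i=1}^3b_i(N'+e_i)-1\Big].$$
The $i$th indicator does not involve the $i$th count. The sum therefore equals 1 unless $N'_i>k_i$ for all $i$, or $N_i'\le k_i$ for all $i$, when it equals 0. Since $\sum k_i$ is $m-1$ or $m-2$, the first event is impossible and the second means $N'=k$. We obtain the exact identity
$$\operatorname{div}Q_m(p)=-m\,\mathbb P(N'=k).\tag{6}$$
Its right side vanishes identically if $\sum k_i=m-2$, that is, if $\chi_m=0$.

If some $mx_i$ is an integer, the fair lot is the average of six rules of this kind. They have $k_i=\lfloor mx_i+v_i\rfloor$, where $v$ runs through the permutations of $\pm(2,-1,-1)$, multiplied by a very small number. Exactly three of them have $\sum k_i=m-1$, which accounts for $\chi_m=\frac12$.

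Now let $\xi$ be complex and bounded, and put $p=x+\delta\xi$. If $\sum k_i=m-1$, Stirling's formula gives
$$m\,\mathbb P(N'=k)=(\varphi(0)+o(1))\prod_i(1+\delta\xi_i/x_i)^{k_i}\to\varphi(\xi)$$
uniformly, where both sides are extended holomorphically. The polynomials $F_m$ are locally bounded, because $(\sum|p_i|)^m\le(1+O(1/m))^m$. They converge to $F$ at real points by the central limit theorem, and hence locally uniformly by Vitali's theorem. Cauchy's estimates give convergence of the derivatives. ∎

### B. Reduction of the delay equation

In this subsection, constants $C$ do not depend on $m$.

**Lemma 2.** *For large $m$, every solution satisfies $\limsup_{t\to\infty}|p(t)-x|\le C(1+\kappa)\delta$, where $C$ depends only on the payoffs.*

*Proof.* Let $L(p)=\mathbb E\,G(N)/m$. Since $G(N)=b(N)^TAN$ and $\mathbb E|N/m-p|=O(\delta)$, both $G(p)$ and $Q_m(p)^TAp$ equal $L(p)+O(\delta)$.

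The event that $|N_i'-mx_i|\le1$ for some $i$ has probability $O(\delta)$, uniformly in $p$. Indeed $\mathbb P(N_i'=n)$ is largest at $p_i=n/(m-1)$, where Stirling's formula applies. Outside this event $b(N'+e_j)$ does not depend on $j$. By (5), $Q_m$ therefore has Lipschitz constant $O(\sqrt m)$, and
$$\partial_uL=Q_m(p)^TAu+O(\delta|u|).$$
As $A$ is antisymmetric,
$$\dot L/\epsilon=Q_m(p)^TA\,[Q_m(\bar p)-Q_m(p)]-L+O(\delta).$$
The mean lag is $(m+1)/2$ and $|\dot p|=O(\epsilon)$ for $t\ge0$, so $|\bar p-p|\le C\epsilon m$ for large $t$. The first term on the right is then $O(\kappa\delta)$. Hence $\limsup L\le C(1+\kappa)\delta$, and $G(p)=G(p-x)\ge c|p-x|$ completes the proof. ∎

Set $p=x+\delta\xi$ and $\tau=\epsilon\sqrt m\,t$. Equation (2) becomes
$$\xi'(\tau)=F_m\big(\mathbb E\,\xi(\tau-\kappa\delta U)\big)-\delta\xi(\tau),\tag{7}$$
where $mU$ is the random lag in (2). We have $\mathbb EU=(1+\delta^2)/2$ and $\mathbb Ee^U\le(1-1/m)^{-m}\le4$.

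Choose $\bar h$ so large that the interior of $\Omega_{\bar h}$ contains the disc $|\xi|\le C(1+\bar\kappa)$ of Lemma 2. Take a larger disc $\mathcal B$ containing $\Omega_{\bar h}$ in its interior. In (7), multiply $F_m$ and the identity map by a smooth compactly supported function equal to 1 near $\mathcal B$, and call the results $\tilde F_m$ and $\tilde I$. For $\kappa\le\bar\kappa$, every solution of (7) solves this truncated equation from some time onward, with a bounded history.

**Lemma 3.** *Let $\kappa$ range over a fixed interval $[0,\kappa_2]$. For large $m$ there is a planar vector field $V$, with flow $\Psi$, whose trajectories solve the truncated equation. On $\mathcal B$,*
$$V=F_m-\delta\xi-\tfrac12\kappa\delta\,F_m'F_m+O(\delta^2)\quad\text{in } C^9,\text{ jointly in }(\xi,\kappa).\tag{8}$$
*Every solution of the truncated equation with bounded history approaches a trajectory of $V$ exponentially. A fixed point or cycle that is asymptotically stable for $V$ is also asymptotically stable for the truncated equation.*

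*Proof.* The trajectories of $V$ are solutions provided that
$$V(\xi)=\tilde F_m\big(\mathbb E\,\Psi_{-\kappa\delta U}\,\xi\big)-\delta\tilde I(\xi).\tag{9}$$
Consider fields whose derivatives in $(\xi,\kappa)$ up to order 10 are bounded and Lipschitz. By Lemma 1 the $\tilde F_m$ are bounded in this norm. Take the ball whose radius exceeds that bound by 1. It is complete in the supremum metric.

For $V$ in this ball, Gronwall's inequality bounds $\Psi_{-\kappa s}\xi-\xi$ by $Cse^{Cs}$ in the same norm. It also bounds the difference between the flows of two such fields by $Cse^{Cs}\|V_1-V_2\|_\infty$. Put $s=\delta U$ and use $\mathbb Ee^U\le4$. The right side of (9) is then within $O(\delta)$ of $\tilde F_m$ in the norm of the ball, and has Lipschitz constant $O(\delta)$ as a function of $V$ in the supremum metric. The contraction principle gives $V=\tilde F_m+O(\delta)$. Substituting
$$\Psi_{-\kappa s}\xi=\xi-\kappa sV+O(s^2e^{Cs})$$
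into (9) gives (8).

Let $\Lambda\ge1$ be a Lipschitz constant for $V$ and $\tilde F_m$, independent of $m$. For a solution $\xi$ on $\tau\ge0$, put
$$e=\xi'-V(\xi),\qquad\Delta=\sup_{s\le0}e^{\Lambda s}|\xi(s)-\Psi_s\xi(0)|<\infty .$$
Write $\sigma=\kappa\delta U$. Differentiating $\Psi_{\tau-\sigma-s}\,\xi(s)$ in $s$ compares $\xi(\tau-\sigma)$ with $\Psi_{-\sigma}\xi(\tau)$. Together with (9), this gives
$$|e(\tau)|\le\Lambda\,\mathbb E\Big[e^{\Lambda\sigma}\Big(\int_{(\tau-\sigma)_+}^\tau|e(s)|\,ds+\Delta\,\mathbf 1_{\sigma>\tau}\Big)\Big].$$
Thus $E_\tau=\sup_{0\le s\le\tau}e^{2\Lambda s}|e(s)|$ satisfies
$$E_\tau\le\Lambda\,\mathbb E[\sigma e^{3\Lambda\sigma}]\,E_\tau+\Lambda\Delta\,\mathbb Ee^{3\Lambda\sigma}.$$
The coefficient of $E_\tau$ is $O(\delta)$, so $|e(\tau)|\le C\Delta e^{-2\Lambda\tau}$. It follows that $\zeta=\lim\Psi_{-\tau}\xi(\tau)$ exists, and that
$$|\xi(\tau)-\Psi_\tau\zeta|\le\int_\tau^\infty e^{\Lambda(s-\tau)}|e(s)|\,ds\le C\Delta e^{-2\Lambda\tau}.$$
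Finally, $\Delta$ is small when the history is uniformly close to a trajectory of $V$. This proves the statement on stability. ∎

### C. The branch of periodic orbits

We treat the three values $\chi=\chi_m$ separately, and write $K=K_\chi$. Since $\operatorname{div}F=0$, we have $\operatorname{div}(F'F)=\operatorname{tr}(F'^2)=-2D$. Lemma 1 and (8) give, in $C^8$,
$$V\to F,\qquad f_m:=\delta^{-1}\operatorname{div}V\to\kappa D-2-\chi\varphi .\tag{10}$$
In particular $V$ has exactly one zero in $\mathcal B$, and it tends to $\xi_*$. By (9) this zero solves $F_m(\xi)=\delta\xi$. That equation also has only one root in $\mathcal B$, and does not involve $\kappa$. By Lemma 2, the root is the only fixed point of (2). In this subsection we move it to the origin.

The field $Y(\xi)=\xi\int_0^1sf_m(s\xi)\,ds$ has divergence $f_m$. So $V-\delta Y$ is the Hamiltonian field of a function $H_m$ with $H_m(0)=0$. This function converges to the corresponding translate of $H$, and is strictly convex with its minimum at the origin.

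Use polar coordinates with a signed radius $r$. The equations of motion take the form $r'=r\,u(r,\psi)$, $\psi'=v(r,\psi)$, where $u$ and $v$ converge in $C^7$. The limit of $v$ never vanishes, because $H''$ is positive definite. Fix a line through the origin, and start at signed distance $\rho$ along it, within $\Omega_{\bar h}$. The orbit makes a full turn, which converges smoothly to a level curve $H=h(\rho)$. During this turn $H_m$ changes by
$$\delta\int dH_m(Y)\,d\tau=:\delta\rho^2Z_m(\rho,\kappa).$$
Both $dH_m$ and $Y$ vanish at the origin, so the division by $\rho^2$ is legitimate and costs two derivatives. By (10) and the divergence theorem,
$$Z_m\to\frac1{\rho^2}\int_{\Omega_{h(\rho)}}(\kappa D-2-\chi\varphi)=\Big(\frac1{\rho^{2}}\int_{\Omega_{h(\rho)}}D\Big)\big[\kappa-K(h(\rho))\big]$$
in $C^2$, including at $\rho=0$. The first factor on the right is smooth and strictly positive.

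Take $\kappa_2$ larger than $\bar\kappa$ and than all values of $K$ in question. The implicit function theorem gives functions $k_m$ with
$$\operatorname{sign}Z_m(\rho,\kappa)=\operatorname{sign}\,[\kappa-k_m(\rho)],\qquad k_m\to K\circ h\ \text{ in }C^2.\tag{11}$$
The orbit through $\rho\neq0$ moves outward, closes, or moves inward according as $\kappa>k_m(\rho)$, $\kappa=k_m(\rho)$ or $\kappa<k_m(\rho)$. A closed orbit with $\rho>0$ and $k_m'(\rho)>0$ is therefore asymptotically stable.

At $\rho=0$, relation (11) describes the linearized flow. Its eigenvalues cross the imaginary axis at $\kappa_c:=k_m(0)$. We also have
$$k_m'(0)=0.\tag{12}$$
Indeed, the closed orbit through a small $\rho>0$ meets the line again at a small $\rho'<0$. Thus $k_m(\rho)=k_m(\rho')$, and (12) follows from Rolle's theorem on letting $\rho\to0$.

It remains to find where $K$ increases.

### D. Direction of the bifurcation

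Here $\{i,j,k\}=\{1,2,3\}$, and $\partial_j$ denotes differentiation along $d_j$. Put $\ell_j=|d_j|$, $y_j=\langle\xi,d_j\rangle$ and $t_j=y_j/\ell_j$. We have
$$\sum d_j=0,\qquad\langle d_i,d_j\rangle=-1/x_k,\qquad\ell_k^2=1/x_i+1/x_j .$$
So the $d_j$ are the sides of an acute triangle. Let $\theta_k$ be its angle opposite $d_k$. The sector $C_k$ has opening $\pi-\theta_k$, and consists of the points $v=s_id_i+s_jd_j$ with $s_i,s_j>0$. Its area element is $ds_i\,ds_j$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/\Phi$. We use two published inequalities.

* Sampford [17]: $\lambda$ is convex on $\mathbb R$, and $-1<\lambda'<0$.
* Brascamp and Lieb [18, Theorem 4.1]: for a probability density proportional to $e^{-W}$, with $W\in C^2$ and $W''$ positive definite, $\operatorname{Var}f\le\mathbb E[\nabla f^T(W'')^{-1}\nabla f]$ for every $C^1$ function $f$ of finite variance.

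We can write $w_j=\varphi M_j$, where
$$M_j=\int_0^\infty e^{sy_j-s^2\ell_j^2/2}\,ds=\frac1{\ell_j\lambda(t_j)} .$$
The mean $\mu_j$ of $s$ under this weight satisfies
$$\mu_j=-\lambda'(t_j)M_j,\qquad\ell_j^2w_j\mu_j=w_jy_j+\varphi .\tag{13}$$

On $C_k$ define $W(v)=\frac12(\ell_i^2s_i^2+\ell_j^2s_j^2)$ and $\Theta(v)=s_is_j/x_k$. Both extend continuously to $\Pi$, and $W=\frac12|v|^2+\Theta$. The three products in $D$ combine into a single integral:
$$D=\varphi^2\int_\Pi e^{\langle\xi,v\rangle-W(v)}dv=\varphi R,\qquad R:=\int_\Pi\varphi(\xi-v)e^{-\Theta(v)}dv\le1 .\tag{14}$$
Normalize the integrand to a probability density. The sector $C_k$ then has mass $\omega_k=w_iw_j/D$, which is proportional to $1/M_k$. Within that sector, $s_i$ and $s_j$ have means $\mu_i$ and $\mu_j$. Moving the derivative onto $e^{-\Theta}$ in (14) gives
$$\partial_i\log R=\frac{\omega_i}{x_i}(\mu_j+\mu_k)-\frac{\omega_k}{x_k}\mu_j-\frac{\omega_j}{x_j}\mu_k .\tag{15}$$

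**Lemma 4.** *For all payoffs and all $\chi\in[0,1]$ we have $K'(0)>0$. Moreover $K(h)\to\infty$ as $h\to\infty$, and $K'(h)>0$ for $h\ge h_1$, where $h_1$ is locally bounded as the payoffs vary.*

*Proof.* By (14), $D\le\varphi$, so $K\ge2|\Omega_h|\to\infty$. Differentiating (3) shows that $K'>0$ whenever
$$2\int_{\Omega_h}D>(2|\Omega_h|+1)\max_{\partial\Omega_h}D .$$
As $H$ grows linearly, the right side tends to zero, locally uniformly in the payoffs. It remains to treat $h=0$.

*Step 1: a formula for $K'(0)$.* Use subscripts $a,b$ for derivatives in the coordinates $\xi_1,\xi_2$. Integration by parts gives
$$\int_{\Omega_h}H_a=0,\qquad\int_{\Omega_h}H_aH_b=\int_{\Omega_h}(h-H)H_{ab}=\tfrac12h|\Omega_h|\,[H_{ab}(\xi_*)+o(1)].$$
Write a smooth function near $\xi_*$ as $f=\tilde f(\nabla H)$. By Taylor's theorem its mean over $\Omega_h$ is $f+\frac h4\sum H_{ab}\tilde f_{ab}+o(h)$, evaluated at $\xi_*$. The chain rule and (4) give
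$$\sum H_{ab}\tilde f_{ab}=\sum(H'')^{-1}_{ab}\,[f_{ab}-f_a(\log D)_b]=\frac1D\sum_jw_j\,[\partial_j^2f-\partial_jf\,\partial_j\log D].$$
Apply this to $f=D$ and $f=\varphi$, and put $S=\sum\ell_j^2w_j$. With everything evaluated at $\xi_*$ from now on,
$$4D^2K'(0)=(2+\chi\varphi)J_1-\chi\varphi J_2,\tag{16}$$
$$J_1=-\sum w_j\,\partial_j^2\log D,\qquad J_2=S-\sum w_jy_j\,\partial_j\log R .$$

*Step 2: the position of $\xi_*$.* Nothing below depends on cyclic order, so relabel to make $x_1\le x_2\le x_3$. The $\ell_j$ and the $\theta_j$ are then ordered in the same way.

For $i<j$, reflection in the line $\mathbb Rd_k$ maps $C_j$ into $C_i$. The open side of this line containing $C_i$ is $\{y_i/x_i<y_j/x_j\}$. If $\xi_*$ lay there, we would have $x_i=P_i>P_j=x_j$, which is false. Hence $y_1/x_1\ge y_2/x_2\ge y_3/x_3$. As $\sum y_j=0$, it follows that $y_1\ge0\ge y_3$ and $y_2\ge y_3$. In particular $M_2\ge M_3$. Jensen's inequality and $\sum\ell_jt_j=0$ give
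$$\sum_j1/M_j=\sum_j\ell_j\lambda(t_j)\ge\lambda(0)\sum_j\ell_j\ge3/M_1 .$$
We have shown that
$$t_1\ge0,\qquad\omega_1\le\tfrac13,\qquad\omega_2\le\omega_3 .\tag{17}$$

The wedge $C_1\cap(-C_2)$ has opening $\theta_3$. By the Cauchy-Schwarz inequality,
$$\sqrt{x_1x_2}=\sqrt{P_1P_2}\ge\int_{C_1\cap(-C_2)}\sqrt{\varphi(\xi_*-v)\varphi(\xi_*+v)}\,dv=\frac{\theta_3}{2\pi}e^{-|\xi_*|^2/2}.$$
Since $\theta_3\ge\pi/3$ and $x_3\ge1/3$,
$$\varphi\le\frac1{\theta_3\sqrt{x_3}}\le\frac{3\sqrt3}{\pi}.\tag{18}$$

*Step 3: a lower bound on $J_1$.* The function $W$ is convex, because
$$W(v)=\min\Big\{\tfrac12\sum\ell_j^2s_j^2:\ s_j\ge0,\ \sum s_jd_j=v\Big\}.$$
It is also a positive definite quadratic on each sector. Its mollifications therefore have uniformly positive Hessians, which converge to $W''$ away from the three rays. By dominated convergence, the Brascamp-Lieb inequality applies to the density in (14). For each index $l$ it gives
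$$\operatorname{Var}\langle v,d_l\rangle\le\sum_j(1-\omega_j)\,\langle d_j,d_l\rangle^2/\ell_j^2 .$$
By (14), $-\partial_l^2\log D=2\ell_l^2-\operatorname{Var}\langle v,d_l\rangle$. Put $\sigma_j=\sin^2\theta_j$ and use $\sum(1-\omega_j)=2$. The result is
$$-\partial_i^2\log D\ge\ell_i^2B_i,\qquad B_i=(1-\omega_j)\sigma_k+(1-\omega_k)\sigma_j .$$
Here $\sigma_1\le\sigma_2\le\sigma_3\le1$ and $\sum\sigma_j=2+2\prod\cos\theta_j>2$. From (17) we also have $\omega_2\le\frac12$ and $\omega_3\ge\frac13$. The two coefficients in $B_i$ have sum $1+\omega_i$, so
$$B_1\ge\tfrac12(\sigma_2+\sigma_3),\qquad B_2\ge\tfrac13(\sigma_1+2\sigma_3),\qquad B_3\ge\tfrac23(\sigma_1+\sigma_2).$$
Each of these is at least $\frac23$. Thus $J_1\ge\frac23S$.

*Step 4: an upper bound on $J_2$.* Use (13) and $\sum\partial_j=0$, and then discard the positive term of (15). This gives
$$J_2-S=-\sum_j\ell_j^2w_j\mu_j\,\partial_j\log R\le S\sum_k\omega_k\frac{\mu_i\mu_j}{x_k}.$$
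The contribution of $C_k$ to $R$ is $\varphi M_iM_j$, and it is at most $P_k=x_k$. So (13) gives $\varphi\mu_i\mu_j/x_k\le\lambda'(t_i)\lambda'(t_j)$. Each $|\lambda'(t_j)|$ is less than 1, and $|\lambda'(t_1)|\le|\lambda'(0)|=2/\pi$ because $t_1\ge0$. Therefore
$$\varphi J_2\le S\Big[\varphi+\omega_1+\frac2\pi(1-\omega_1)\Big]\le S\Big[\varphi+\frac13+\frac4{3\pi}\Big].$$

Inserting these bounds and (18) into (16), we find
$$4D^2K'(0)\ge\frac S3\Big[4-\chi\Big(\varphi+1+\frac4\pi\Big)\Big]\ge\frac{S}{3\pi}\,\big(3\pi-4-3\sqrt3\big)>0 .\qquad∎$$

### E. Global analysis for the symmetric case

**Lemma 5.** *If $\alpha=\beta=\gamma$, then $K'(h)>0$ for all $h>0$ and all $\chi\in[0,1]$.*

*Proof.* Use polar coordinates $(r,\psi)$ for the norm $|\cdot|$. Then $t_j=r\cos\psi_j$, where $\psi_j=\psi-2\pi j/3$. We first show that $D$ decays along each ray, and then that the level curves expand evenly enough for this decay to decide the sign of $K'$.

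*Step 1: radial decay.* The vector $\xi$ is a positive multiple of $\sum y_id_i$. By (15),
$$\sum_iy_i\,\partial_i\log R=3\sum_k\mu_k(\omega_i-\omega_j)(y_i-y_j)\le0,$$
because the $\omega_j$ are ordered oppositely to the $y_j$. So $\hat D=D/D(0)$ has the property that $e^{r^2/2}\hat D$ is nonincreasing along rays. The first integral in (14) is convex in $\xi$ and has threefold symmetry, so it is least at the origin. Hence
$$e^{-r^2}\le\hat D\le e^{-r^2/2}.\tag{19}$$

*Step 2: the speed of the level curves.* Let $r=r(\psi)$ describe $\partial\Omega_h$. Put $a=r^2/2$ and $q=rH_r/h$, so that $\partial a/\partial h=2a/(qh)$. We claim that
$$q\le\frac73,\qquad\frac7{3q}\le\frac65+\frac7{20}a .\tag{20}$$
By (4), the second derivative of $H$ at distance $s$ along the ray is proportional to
$$c(s)=\sum_j\sin^2\psi_j\;\phi(s\sin\psi_j)\,\Phi(s\cos\psi_j).$$
Thus $1/q=1-\mathbb Eu$, where $u\in[0,1]$ has density proportional to $c(ru)$. We use the fact that multiplying a density by an increasing function, and renormalizing, increases its mean.

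For $t\ge0$ we have $\Phi(t)\ge\frac12+t\phi(t)$ and $t\phi(t)<\frac14$. Hence $t\lambda(t)\le\frac13$ for all real $t$, and $s^{-1/3}c(s)$ is nonincreasing. Comparison with the weight $u^{1/3}$ gives $\mathbb Eu\le\frac47$, which is the first claim.

Next, $e^{s^2/2}c(s)$ is proportional to $\sum\sin^2\psi_j/\lambda(s\cos\psi_j)$. This is a Laplace transform, so it is log-convex. Its logarithmic derivative at zero is $-\cos(3\psi)/\sqrt{2\pi}>-\frac25$. Therefore $\mathbb Eu\ge\mathbb E_0u$, where $\mathbb E_0$ refers to the weight $\exp(-\frac25ru-au^2)$ on $[0,1]$. Integrating by parts,
$$\tfrac12-\mathbb E_0u=\tfrac r5\,\mathbb E_0[u(1-u)]+a\,\mathbb E_0[u^2(1-u)].$$
A decreasing density is a mixture of uniform densities on intervals $[0,v]$. Maximizing over $v$ bounds the two expectations by $\frac3{16}$ and $\frac{64}{729}$. With $r\le\frac13+\frac32a$, this gives $1/q\le0.5125+0.145a$, which implies the second claim.

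Let $\eta(a)=a/(e^a-1)$, so that $1/\eta\ge1+a/2+a^2/6$. Let $\nu$ be the maximum of $\eta/q$ on $\partial\Omega_h$, attained where $a=a'$. By (20), at every point of $\partial\Omega_h$,
$$q\nu\le\frac{6/5+7a'/20}{1+a'/2+a'^2/6}\le1+\Big(\frac15-\frac{a'}4\Big)_+ .$$
The last inequality follows by clearing the denominator, separately for $a'\le\frac45$ and $a'\ge\frac45$. The convex set $\Omega_h$ contains the equilateral triangle formed by any boundary point and its two rotations. So any two boundary radii are within a factor 2, and $a\le4a'$. We conclude that
$$\eta\le q\nu\le1+\zeta,\qquad\zeta:=\tfrac1{16}\big(\tfrac{16}5-a\big)_+ .\tag{21}$$

*Step 3: the sign of $K'$.* Put $\sigma=\chi\varphi(0)<1$ and $k=D(0)K(h)$. For each $\psi$ put
$$z=1-e^{-a},\qquad B=\int_0^r\hat D(s,\psi)\,s\,ds,\qquad X=2a+\sigma z-kB .$$
Definition (3) says that $\int X\,d\psi=0$. By (19), $z-z^2/2\le B\le z\le a$. It follows that $k\ge2+\sigma$, and then that
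$$X\le2a-Y,\qquad Y:=2z-\tfrac32z^2\in(0,2a).\tag{22}$$

Differentiating (3) shows that $K'$ has the sign of
$$I=\int\frac aq\,\big[2+\sigma e^{-a}-k\hat D(r,\psi)\big]\,d\psi .$$
Step 1 gives $B\ge(e^a-1)\hat D(r,\psi)$, that is, $a\hat D\le\eta B$. Also $ae^{-a}=\eta z$. Using $\int X\,d\psi=0$, and then (21) and (22),
$$I\ge\int\frac{2a(1-\eta)+\eta X}{q}\,d\psi=\int\frac{2a(1-\eta)-(q\nu-\eta)X}{q}\,d\psi\ge\int\frac{(1-\eta)Y-\zeta(2a-Y)}{q}\,d\psi .$$

The last integrand is positive if $a\ge\frac{16}5$, since then $\zeta=0$. For smaller $a$ we use $a/z\le1+a/2+a^2/12$. We also use $4/(1+3e^{-a})\le1+a$, which holds because the left side has slope at most 1. These give
$$\frac{2a-Y}{Y}=\frac az\cdot\frac4{1+3e^{-a}}-1\le\frac{a(3+a)(6+a)}{12},\qquad\text{while}\qquad1-\eta\ge\frac{a(3+a)}{6+3a+a^2}.$$
So it suffices to show that $(\frac{16}5-a)(6+a)(6+3a+a^2)<192$. Since $a^3\ge4a^2-4a$, the left side is
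$$115.2+40.8a+4.8a^2-5.8a^3-a^4\le115.2+64a-18.4a^2<171 .$$
Hence $I>0$. ∎

### F. Proof of the Theorem

By Lemma 4 we may choose $\bar h$ in Section IV B so that also $\bar h>h_1$ and $K(\bar h)>\bar\kappa+1$. The branch (11) then reaches every $\kappa\in(\kappa_c,\bar\kappa]$.

*Parts (a) and (c).* Uniqueness of the fixed point was shown in Section IV C, and $\kappa_c=k_m(0)\to K(0)$. By Lemma 4, $(K\circ h)''(0)=K'(0)h''(0)>0$. From (11) and (12), $k_m'>0$ on an interval $(0,\rho_0]$ independent of $m$. This gives (c) for the field $V$. It also shows that small orbits move inward if $\kappa\le\kappa_c$ and outward if $\kappa>\kappa_c$. Lemma 3 transfers stability to (2). Instability transfers because the trajectories of $V$ leaving the fixed point are themselves solutions.

*Part (b).* By Lemmas 2 and 3, each solution approaches a trajectory of $V$ which eventually stays in a compact subset of the interior of $\Omega_{\bar h}$. Unless that trajectory is stationary, its successive crossings of the half-line $\rho>0$ form a monotone sequence. So it tends to the fixed point or to one of the closed orbits in (11). In particular (2) has no other periodic orbits. The formulas follow from (11), since the period of $F$ on $\partial\Omega_h$ is $d|\Omega_h|/dh$ and $t=m^{3/2}\tau/\kappa$.

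If $\kappa>\kappa_c$, differentiating (9) at the fixed point shows that the two unstable eigenvalues of $V$ give unstable eigenvalues of the finite system for $(p^{(0)},\dots,p^{(m)})$. A solution tending to the fixed point eventually lies on the local centre-stable manifold of that system, which has positive codimension. The initial values of such solutions lie in countably many preimages of this manifold under the flow, and so form a null set.

*Part (d).* Suppose that $K'>0$ on $[0,\infty)$. Then (11) and the argument for (c) give $k_m'>0$ on the whole branch. For $\kappa\le\kappa_c$ there is no cycle, and for $\kappa_c<\kappa\le\bar\kappa$ there is exactly one, which is stable. Part (b) then gives the statements on attraction.

In the symmetric game the supposition holds by Lemmas 4 and 5. It persists for nearby payoffs, because $K\circ h$ depends continuously on them in $C^2$ on bounded intervals, it has a nondegenerate minimum at zero, and $h_1$ is locally bounded.

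For arbitrary payoffs, take $\kappa\ge1+\max_{[0,h_1]}K_1$. Every root of $k_m(\rho)=\kappa$ with $\rho>0$ then has $h(\rho)>h_1$, where $k_m'>0$. There is again exactly one cycle, and the same conclusions follow. ∎

## V. Conclusion

For long memories and bounded $\epsilon m^2$, the learning dynamics of [6] follow the level curves of a Gaussian-smoothed maximum payoff. The slow drift across these curves is set by the three terms in (10). Delay contributes $\kappa D$, the decay of old strategy weights contributes $-2$, and the integer nature of the sample contributes $-\chi_m\varphi$. Their balance gives the threshold and all the cycles. The third term is the reason that one extra remembered interaction can change the critical rate by a fixed factor, however long the memory.

The bifurcation is supercritical for every choice of positive payoffs. We have proved uniqueness of the cycle near the symmetric game, and for all payoffs at large $\kappa$. For strongly unequal payoffs and intermediate $\kappa$ we have not excluded coexisting cycles. By (11), it would be enough to show that $K_\chi'>0$ everywhere. Our results concern the delay equation, and leave open the effects of finite population size and of mixed memory lengths.
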